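\documentclass[aps,floatfix,onecolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Replica-symmetry breaking in the zero-field Sherrington-Kirkpatrick
model near the critical temperature: A short derivation for any number of
hierarchies}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We give a short proof of the asymptotic form of the replica-symmetry-breaking
solutions of the Sherrington-Kirkpatrick model in zero field just below the
critical temperature, which Jani\v{s} and Kl\'\i\v{c} found with computer
algebra. We write the stationarity equations with $K$ hierarchies as conditions
on one function of one variable. This function is nearly cubic between
neighboring overlaps, and matching the pieces determines the order parameters.
We prove that a nontrivial solution exists for each $K$, that it is unstable,
and that the limit points as $K\to\infty$ are marginally stable solutions of the
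continuous scheme. The temperature window and the error bounds are independent
of $K$.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}

The replica-symmetry-breaking (RSB) construction of Parisi \cite{Parisi80}
assigns to the Sherrington-Kirkpatrick (SK) model a sequence of free energies,
labeled by the number $K$ of hierarchies. Their stationarity equations involve
$K+1$ nested Gaussian integrals. Near the critical temperature they are often
replaced by those of a truncated Landau functional, for which finite $K$ is
tractable \cite{Parisi80,Aspelmeier08}.

Jani\v{s} and Kl\'\i\v{c} \cite{JK} treated the untruncated free energy in zero
field. They found that, to leading order in $\theta=1-T/T_c$, the overlaps and
the geometric parameters are equally spaced, that all stability parameters equal
$-\frac43\theta^2/(2K+1)^2$, and that the continuous scheme emerges as
$K\to\infty$. Their derivation expands the partition sums to sixth order in the
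fields with the help of computer algebra. The resulting coupled polynomial
equations are then factorized one level after another. We know of no other
derivation of these coefficients for the untruncated model.

A different line of work studies the mean squared local magnetization as a
function of the overlap. Repeated differentiation of this function is a familiar
tool in the continuous scheme \cite{Sommers84,Crisanti02}, and Auffinger and
Chen \cite{AC-prop} made it rigorous for general order parameters. Zhou
\cite{Zhou25} used the positivity of its third derivative to exclude gaps in the
support of the Parisi measure near $T_c$. Lopatto \cite{Lopatto26} excluded such
gaps at all $T<T_c$. These two papers are closest to ours in method, and the
sign of the instability below comes from the mechanism used by Zhou. Their
theorems describe the optimal measure and do not give the solutions with
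finite $K$.

Our aim is to obtain the result of Ref.~\cite{JK} from this function, with no
expansion of partition sums and no algebraic system to solve. We observe that
the equations for the geometric parameters give the function, after a linear
term is subtracted, zero mean between neighboring overlaps. Its third derivative
is nearly constant, so it is there nearly an antisymmetric cubic. Neighboring
cubics join with equal slopes only if they have equal widths, and one sum rule
fixes the scale. The argument applies in zero field for $0<\theta<\theta_0$,
where $\theta_0$ does not depend on $K$. It also proves that solutions exist and
bounds the remainders uniformly in $K$. The results are collected in the theorem
of Sec.~\ref{sec:properties}, whose proof uses only It\^o's formula and
elementary analysis.

\section{Stationarity equations with $K$ hierarchies}
\label{sec:equations}

We work in zero field, with $T_c=1$ and $\beta=1/T$. The scheme with $K\ge0$
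hierarchies has the order parameters $q$, $\Delta\chi_l$, and $m_l$, where
$l=1,\dots,K$. We put $q_l=q+\sum_{i>l}\Delta\chi_i$, so that $q_K=q$ and
$q_0=Q$ is the Edwards-Anderson parameter. With independent standard Gaussian
variables $\eta,\lambda_1,\dots,\lambda_K$, let
\[
 y=\beta\Big(\eta\sqrt q+\sum_{l=1}^K\lambda_l\sqrt{\Delta\chi_l}\Big),\qquad
 \tau=\tanh y,\qquad Z_0=\cosh y,\qquad
 Z_l=\big\langle Z_{l-1}^{m_l}\big\rangle_{\lambda_l}^{1/m_l}.
\]
We write $\langle\cdot\rangle_l$ for the average over $\lambda_1,\dots,\lambda_l$
with weight $\rho_1\cdots\rho_l$, where $\rho_l=(Z_{l-1}/Z_l)^{m_l}$. The average
of $\langle\cdot\rangle_K$ over $\eta$ is denoted by $\E$. The free energy is
given by
\begin{equation}\label{eq:f}
 -\beta f^K=\ln2+\E\ln Z_K+\frac{\beta^2}4(1-Q)^2
 -\frac{\beta^2}4\sum_{l=1}^Km_l\,(q_{l-1}^2-q_l^2).
\end{equation}
Its stationarity equations are
\begin{equation}\label{eq:stat}
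 q_l=\E\langle\tau\rangle_l^2\quad(0\le l\le K),\qquad
 m_l\,(q_{l-1}^2-q_l^2)=4T^2\,\E[\ln Z_{l-1}-\ln Z_l]\quad(1\le l\le K).
\end{equation}
By a \emph{solution} we mean a solution of Eqs.~\eqref{eq:stat} with $q\ge0$,
$\Delta\chi_l>0$, and $0<m_l\le1$. We call it \emph{nontrivial} if $q>0$. We do
not assume that the parameters are small or that the $m_l$ are ordered. As in
Ref.~\cite{JK}, a solution is stable if all the numbers
\begin{equation}\label{eq:Lambda-def}
 \Lambda_l=1-\beta^2\,\E\Big\langle1-\tau^2+\sum_{i=1}^lm_i
 \big(\langle\tau\rangle_{i-1}^2-\langle\tau\rangle_i^2\big)\Big\rangle_l^2,
 \qquad 0\le l\le K,
\end{equation}
are nonnegative. (The leading ``$1-$'' is missing from the first display of
$\Lambda_l$ in the preprint of Ref.~\cite{JK}, but is present in the calculation
there.)

We now pass to the standard diffusion representation \cite{Sommers84,AC-unique}.
Put $t_l=\beta^2q_l$ and call $[t_l,t_{l-1}]$ the $l$th \emph{cell}. Let $m(t)$
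equal $m_{K+1}=0$ on $[0,t_K)$, $m_l$ on $[t_l,t_{l-1})$, and $m_0=1$ on
$[t_0,\beta^2]$. Define $\Phi$ and $X$ by
\begin{equation}\label{eq:pde}
 \partial_t\Phi+\tfrac12\big(\Phi_{xx}+m\Phi_x^2\big)=0,\quad
 \Phi(\beta^2,x)=\ln\cosh x;\qquad
 dX_t=m\,\Phi_x(t,X_t)\,dt+dW_t,\quad X_0=0,
\end{equation}
where $W$ is a Brownian motion. The function $\Phi$ is even in $x$, and equals
$\ln\cosh x+(\beta^2-t)/2$ for $t\ge t_0$. On the $l$th cell $e^{m_l\Phi}$ solves
the backward heat equation. Hence $\Phi(t_l,\cdot)=\ln Z_l+(\beta^2-t_0)/2$, and
the transition density of $X$ across the cell is the Gaussian one multiplied by
$\rho_l$. Thus $\E$ is the expectation for $X$, with $y=X_{t_0}$.

Let $U_k(t)=\partial_x^k\Phi(t,X_t)$. It\^o's formula gives
$d\Phi=U_1\,dW+\frac m2U_1^2\,dt$ and
\begin{equation}\label{eq:ito}
 dU_k=U_{k+1}\,dW-\frac m2\sum_{i=1}^{k-1}\binom ki U_{i+1}U_{k-i+1}\,dt .
\end{equation}
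The drifts of $U_1$, $U_2$, and $U_3$ are $0$, $-mU_2^2$, and $-3mU_2U_3$. So
$U_1$ is a martingale and $U_1(t_l)=\langle\tau\rangle_l$. Also $U_2+mU_1^2$ is a
martingale wherever $m$ is constant, and $U_2(t_0)=1-\tau^2$. It follows that
$U_2(t_l)$ is the inner average in Eq.~\eqref{eq:Lambda-def}, and that the local
susceptibility is
\begin{equation}\label{eq:chi}
 \chi_T\equiv\beta\Big(1-Q+\sum_{l=1}^Km_l\Delta\chi_l\Big)=\beta\,U_2(0)
\end{equation}
for every solution.

The function with which we work is
\[
 g(t)=\E U_1(t)^2-T^2t .
\]
By Eq.~\eqref{eq:ito}, wherever $m$ is constant,
\begin{equation}\label{eq:derivs}
 g'=\E U_2^2-T^2,\qquad
 g''=\E\big[U_3^2-2mU_2^3\big],\qquad
 g'''=\E\big[U_4^2-12mU_2U_3^2+6m^2U_2^4\big].
\end{equation}
Both $g$ and $g'$ are continuous everywhere, and $g(0)=0$ by parity. The formula
for $d\Phi$ gives
$\E[\ln Z_{l-1}-\ln Z_l]=\frac{m_l}2\int_{t_l}^{t_{l-1}}\E U_1^2\,dt$. Equations
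\eqref{eq:stat} therefore say that \emph{$g$ vanishes at every $t_l$ and has zero
integral over every cell}. The stability parameters and the susceptibility are
slopes of $g$:
\begin{equation}\label{eq:slopes}
 \Lambda_l=-\beta^2g'(t_l),\qquad \chi_T^2=1+\beta^2g'(0).
\end{equation}

\section{Asymptotic estimates near the critical temperature}
\label{sec:estimates}

From now on $\theta=1-T$ is positive and smaller than a sufficiently small
absolute constant $\theta_0$. All constants in $O(\cdot)$ are absolute, and in
particular independent of $K$ and $l$. We write $a\simeq b$ for
$a=b\,[1+O(\theta)]$.

We first recall why each derivative $\partial_x^k\Phi$, $k\ge1$, is bounded
uniformly over step functions $0\le m\le1$ (cf.\ Ref.~\cite{AC-prop}). For a
given $m$ the derivatives are bounded, because the Gaussian recursion expresses
them as polynomials in weighted averages of the derivatives at the next step. Now
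start $X$ at an arbitrary point $(t,x)$. The drift of $U_2$ is $-mU_2^2\le0$, and
that of $U_2+U_1^2$ is $(1-m)U_2^2\ge0$. At the final time $U_2>0$ and
$U_2+U_1^2=1$. Hence
\begin{equation}\label{eq:bound}
 0<\Phi_{xx}\le1-\Phi_x^2 .
\end{equation}
For $k\ge3$ the drift of $U_k$ is $-kmU_2U_k$ plus a polynomial in $m$ and lower
derivatives. Induction and Gronwall's inequality give the uniform bounds.

Next we show that $t_0$ is small for every solution. By Eq.~\eqref{eq:bound},
$(\E U_1^2)'=\E U_2^2\le1-\E U_1^2$, so $\E U_1^2\le1-e^{-t}\le2t/(2+t)$. The
equation $g(t_0)=0$ then forces
\[
 t_0\le2(\beta^2-1)=O(\theta).
\]

Let $t\le t_0$. The time derivatives of $\partial_x^k\Phi$ are bounded by
Eq.~\eqref{eq:pde}, so $\partial_x^k\Phi(t,x)=(\ln\cosh)^{(k)}(x)+O(\theta)$. Since
$\Phi$ is even and $\ln\cosh x=x^2/2-x^4/12+\cdots$, we have
\begin{equation}\label{eq:U}
 U_2=1+O(\theta+X_t^2),\qquad U_3=O(|X_t|),\qquad U_4=-2+O(\theta+X_t^2).
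\end{equation}
Moreover $|X_t|\le|W_t|+t$, so $\E X_t^2=O(\theta)$. Equations~\eqref{eq:derivs}
become $g''=-2m+O(\theta)$ and $g'''=4+6m^2+O(\theta)$.

In each cell $g$ vanishes at both ends. It also vanishes somewhere inside,
because its integral is zero. By Rolle's theorem $g''$ has a zero in the cell,
and therefore $m_l=O(\theta)$. We conclude that, on each cell and on $[0,t_K]$,
\begin{equation}\label{eq:key}
 g'''\simeq4,\qquad g''''=O(1),\qquad \E U_2^3\simeq1 .
\end{equation}
The middle estimate holds because, by Eq.~\eqref{eq:ito}, $g''''$ is the mean of
a fixed polynomial in $m,U_2,\dots,U_5$. These are all the estimates that we
need.

\section{Solution of the stationarity equations}
\label{sec:solution}

If $q>0$, the interval $[0,t_K]$ is half of one more cell. Indeed $m=0$ there and
$U_3(0)=0$, so $g(0)=g''(0)=0$. The odd extension of $g$ to $[-t_K,t_K]$ thus has
a Lipschitz third derivative. It vanishes at both ends and has zero integral. We
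count $[-t_K,t_K]$ as cell number $K+1$. The widths of the cells are
$w_l=\beta^2\Delta\chi_l$ and $w_{K+1}=2\beta^2q$.

Consider any cell $[a,b]$, of width $w$. Since $g(a)=g(b)=\int_a^bg=0$, three
integrations by parts give, for every cubic polynomial $p$,
\[
 \int_a^bp\,g'''\,dt=\big[p\,g''-p'g'\big]_a^b .
\]
With $s=(t-a)/w$, take for $p$ the four Hermite cubics $s(1-s)^2$, $s^2(1-s)$,
$(1-s)^2(1+2s)$, and $s^2(3-2s)$. They are nonnegative on the cell, with integrals
$w/12$, $w/12$, $w/2$, and $w/2$. The mean value theorem yields points $\xi_i$ of
the cell such that
\begin{equation}\label{eq:cell}
 g'(a)=\frac{w^2}{12}g'''(\xi_1),\quad g'(b)=\frac{w^2}{12}g'''(\xi_2),\quad
 g''(a+)=-\frac w2g'''(\xi_3),\quad g''(b-)=\frac w2g'''(\xi_4).
\end{equation}

The first consequence is the instability. By Eq.~\eqref{eq:key} the slope at
either end of a cell is $\simeq w^2/3$. The only solution without cells is the
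paramagnet, $K=q=0$, for which $g'(0)=1-T^2$. Hence every solution has
\begin{equation}\label{eq:positive}
 g'(t_l)>0,\qquad l=0,\dots,K .
\end{equation}

Now let the solution be nontrivial. Because $g''''=O(1)$, the two end slopes of a
cell have ratio $1+O(w)$. The slope is continuous from one cell to the next, and
the widths add up to $O(\theta)$. Multiplying the ratios, we get
$g'(t_l)\simeq g'(t_K)$ for all $l$, however large $K$ is. So all cells have the
same width up to a factor $1+O(\theta)$:
\begin{equation}\label{eq:widths}
 \Delta\chi_l\simeq2q,\qquad Q\simeq(2K+1)\,q,\qquad g'(t_l)\simeq\tfrac43q^2 .
\end{equation}

The geometric parameters follow from the jumps of $g''$. For $1\le l\le K$,
Eqs.~\eqref{eq:derivs} and \eqref{eq:cell} give
\[
 2(m_l-m_{l+1})\,\E U_2(t_l)^3=g''(t_l-)-g''(t_l+)\simeq2(w_{l+1}+w_l).
\]
Since $m_{K+1}=0$, we obtain
\begin{equation}\label{eq:jumps}
 m_l-m_{l+1}\simeq4q,\qquad m_l\simeq4(K-l+1)\,q .
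\end{equation}

It remains to fix the scale. Taylor's formula gives
$0=g(t_K)=g'(0)\,t_K+g'''(\xi)\,t_K^3/6$, so $g'(0)\simeq-\frac23q^2$. As
$\chi_T>0$, Eq.~\eqref{eq:slopes} gives $1-\chi_T\simeq q^2/3$. We insert this and
Eqs.~\eqref{eq:widths} and \eqref{eq:jumps} into Eq.~\eqref{eq:chi}:
\begin{equation}\label{eq:scale}
 Q-\theta=T(1-\chi_T)+\sum_{l=1}^Km_l\Delta\chi_l
 \simeq\Big[\frac13+4K(K+1)\Big]q^2 .
\end{equation}
The right-hand side is $O(Q^2)=O(\theta^2)$. Therefore $Q\simeq\theta$ and
$q\simeq\theta/(2K+1)$.

Finally we prove that a nontrivial solution exists. In terms of $m(t)$,
Eq.~\eqref{eq:f} reads $-\beta f^K=\ln2+P[m]$, where
\[
 P[m]=\Phi(0,0)-\frac{T^2}2\int_0^{\beta^2}t\,m(t)\,dt .
\]
We use two standard facts, proved in Appendix~\ref{app:variation}. The quantities
$P$, $g$, and $g'$ depend continuously on $m\in L^1$, the last two in the uniform
norm. Furthermore,
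\begin{equation}\label{eq:variation}
 P[\tilde m]-P[m]=\frac12\int_0^{\beta^2}(\tilde m-m)\,g\,dt
 +o\big(\|\tilde m-m\|_1\big).
\end{equation}
Minimize $P$ over the compact set of distribution functions $m$ of probability
measures on $[0,\beta^2]$ with at most $K+1$ atoms. Let a minimizer have its atoms
at $t_0>\dots>t_n\ge0$. By Eq.~\eqref{eq:variation},
\[
 \frac{\partial P}{\partial t_l}=-\frac12(m_l-m_{l+1})\,g(t_l),\qquad
 \frac{\partial P}{\partial m_l}=\frac12\int_{t_l}^{t_{l-1}}g\,dt .
\]
We have $t_0<\beta^2$ because $g(\beta^2)<0$, and $g(0)=0$ always holds. So the
minimizer is a solution with $n$ hierarchies, and Eq.~\eqref{eq:positive} applies
to it.

Suppose that $n<K$. Choose $s>0$ such that $g>0$ on $(t_0,t_0+s]$. Moving a small
mass from $t_0$ to $t_0+s$ then lowers $P$, which is impossible. Suppose next that
$t_n=0$, and move this atom to a small $s>0$. By continuity the new $g$ has positive
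slope on $[0,s]$, so $g(s)>0$ and $\partial P/\partial s<0$. This again lowers $P$.
Hence $n=K$ and $q>0$. We call such a minimizer an \emph{optimal} solution.

\section{Properties of the solutions and the limit of infinitely many hierarchies}
\label{sec:properties}

We can now state the result. A solution of the \emph{continuous scheme} is a
nondecreasing function $m$, equal to $0$ below $\beta^2q$ and to $1$ above
$\beta^2Q$, where $q<Q$, such that $g=0$ on all of $[\beta^2q,\beta^2Q]$. Its
stability parameter on that interval is $\Lambda(t)=-\beta^2g'(t)$.

\medskip
\noindent\textbf{Theorem.}
\emph{There is $\theta_0>0$ such that the following holds in zero field for all
$0<\theta<\theta_0$, with error constants independent of $K$ and $l$.}

\emph{(i) For every $K\ge0$ there is a nontrivial solution with
$1>m_1>\dots>m_K>0$.}

\emph{(ii) Every nontrivial solution satisfies}
\begin{subequations}\label{eq:result}
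\begin{gather}
 q\simeq\frac{\theta}{2K+1},\qquad
 \Delta\chi_l\simeq\frac{2\theta}{2K+1},\qquad
 m_l\simeq\frac{4(K-l+1)\,\theta}{2K+1},\\
 Q=\theta+\frac{12K(K+1)+1}{3(2K+1)^2}\,\theta^2+O(\theta^3),\qquad
 1-\chi_T\simeq\frac{\theta^2}{3(2K+1)^2},\\
 \Lambda_l\simeq-\frac43\,\frac{\theta^2}{(2K+1)^2},\qquad l=0,\dots,K .
\end{gather}
\end{subequations}

\emph{(iii) Every solution with finite $K$, including those with $q=0$, has
$\Lambda_l<0$ for all $l$.}

\emph{(iv) At fixed $\theta$, any sequence of nontrivial solutions with
$K\to\infty$ has a subsequence along which $m$ converges in $L^1$. Every such limit
solves the continuous scheme. Every solution of the continuous scheme is marginally
stable, $\Lambda\equiv0$, and has}
\begin{equation}\label{eq:continuous}
 q=0,\qquad \chi_T=1,\qquad Q=\theta+\theta^2+O(\theta^3),\qquad
 m(t)\simeq2t\quad(0<t<\beta^2Q).
\end{equation}

\medskip
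Parts (i)--(iii) were proved in Sec.~\ref{sec:solution}. To get
Eqs.~\eqref{eq:result}, substitute $q\simeq\theta/(2K+1)$ into
Eqs.~\eqref{eq:widths}--\eqref{eq:scale} and use Eq.~\eqref{eq:slopes}.

For part (iv), the functions $m$ are nondecreasing by Eq.~\eqref{eq:jumps}. Helly's
theorem gives a subsequence along which $m$ converges in $L^1$ and $t_0$ converges
to some $t_*\simeq\theta$. Along it $g$ converges uniformly, and the zeros $t_l$
become dense in $[0,t_*]$. The limiting $g$ therefore vanishes on $[0,t_*]$, so the
limit solves the continuous scheme.

Now take any solution of that scheme. The identities and bounds for $\Phi$ and
$U_k$ extend to it by Appendix~\ref{app:variation}. On $[\beta^2q,\beta^2Q]$ we have
$g'=0$, that is, $\Lambda\equiv0$. If $q$ were positive, Eq.~\eqref{eq:cell} on the
cell $[-\beta^2q,\beta^2q]$ would give $g'(\beta^2q)>0$. Hence $q=0$, and
$\chi_T=1$ by Eq.~\eqref{eq:slopes}. From $g''=0$ we get the known relation
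$m=\E U_3^2/(2\E U_2^3)$ \cite{Sommers84,AC-prop}. By Eqs.~\eqref{eq:ito} and
\eqref{eq:U}, $(\E U_3^2)'=\E[U_4^2-6mU_2U_3^2]\simeq4$, so $m\simeq2t$.
Equation~\eqref{eq:chi} now reads $Q-\theta=T^2\int_0^{\beta^2Q}m\,dt\simeq Q^2$.
This completes the proof.

In the variable $x=(Q-T^2t)/\theta$ of Ref.~\cite{JK}, Eq.~\eqref{eq:continuous}
is $m=2\theta(1-x)+O(\theta^2)$, the profile obtained there. For optimal solutions
no subsequence is needed. Measures with finitely many atoms are dense, so every
limit minimizes $P$ over all probability measures on $[0,\beta^2]$. This minimizer,
the Parisi measure, is unique \cite{AC-unique}. The uniqueness is used only for
this remark.

The energies require no new idea. In Appendix~\ref{app:energy} we keep one more
term in Eq.~\eqref{eq:key} and obtain the corrections to the paramagnetic internal
and free energies,
\begin{align}
 \Delta u&=\frac{\theta^2}2+\frac{5\theta^3}6
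 +\Big[\frac13-\frac2{9(2K+1)^4}\Big]\theta^4+O(\theta^5),\label{eq:du}\\
 \Delta f&=\frac{\theta^3}6+\frac{7\theta^4}{24}
 +\Big[\frac{29}{120}-\frac2{45(2K+1)^4}\Big]\theta^5+O(\theta^6).\label{eq:df}
\end{align}
We prove the first for every nontrivial solution and the second for optimal ones.
At large $K$ the $K$-dependent terms reduce to $-\theta^4/(72K^4)$ and
$-\theta^5/(360K^4)$, as given in Ref.~\cite{JK}.

\section{Conclusions}
\label{sec:conclusions}

We derived the RSB solutions of the zero-field SK model near $T_c$ from the shape of
one function. Its third derivative is close to $4$, the square of the fourth
derivative of $\ln\cosh x$ at the origin. The slopes of $g$ at the ends of a cell
give the instability. Their continuity gives the equal spacing of the overlaps, and
the jumps of $g''$ give the geometric parameters. The number $2K+1$ counts the cells
that cover $[-\beta^2Q,\beta^2Q]$ after reflection. Since the estimates are uniform
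in $K$, the continuous limit can be taken at a fixed temperature.

We have shown that all nontrivial solutions with a given $K$ have the same
asymptotics, but not that there is exactly one. We used the absence of a magnetic
field both in the reflection and in the estimates of Sec.~\ref{sec:estimates}, and
we make no claim about nonzero fields.

\appendix
\section{Variation of the free energy with the order parameter}
\label{app:variation}

Let $m$ and $\tilde m$ be step functions with values in $[0,1]$, and put
$\delta=\|\tilde m-m\|_1$. By Eq.~\eqref{eq:pde}, the difference
$v=\tilde\Phi-\Phi$ vanishes at $t=\beta^2$ and solves
\[
 \partial_tv+\tfrac12v_{xx}+\tfrac m2\big(\Phi_x+\tilde\Phi_x\big)v_x
 +\tfrac12(\tilde m-m)\,\tilde\Phi_x^2=0 .
\]
Let $Y$ be the diffusion with drift $\frac m2(\Phi_x+\tilde\Phi_x)$ started at
$(t,x)$. Then
\begin{equation}\label{eq:FK}
 v(t,x)=\frac12\int_t^{\beta^2}(\tilde m-m)(s)\;\E\,\tilde\Phi_x(s,Y_s)^2\,ds ,
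\end{equation}
so $|v|\le\delta/2$. The $x$-derivatives of $v$ are uniformly bounded, by
Sec.~\ref{sec:estimates}. The inequality
$\|\phi'\|_\infty^2\le4\|\phi\|_\infty\|\phi''\|_\infty$ then shows, one order at a
time, that each of them tends to zero uniformly as $\delta\to0$.

Drive $X$, $\tilde X$, and $Y$ from $(0,0)$ with the same Brownian motion. Their
drifts are uniformly Lipschitz in $x$, so by Gronwall's inequality the three paths
become uniformly close as $\delta\to0$. Hence $P$, and the mean of any polynomial in
the $U_k$, are uniformly continuous in $m\in L^1$, uniformly in $t$. This covers $g$
and $g'$. Equation~\eqref{eq:FK} at $(0,0)$ now gives Eq.~\eqref{eq:variation}.
Uniform continuity also extends these quantities, their bounds, and the integrated
forms of the identities for their derivatives to every nondecreasing $m$ with values
in $[0,1]$.

\section{Internal and free energy near the critical temperature}
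\label{app:energy}

Take a nontrivial solution, and put $N=2K+1$ and $\gamma=1-3\theta$. For $t<t_0$ the
drifts in Eq.~\eqref{eq:ito} are $O(\theta)$, so
$\E U_k(t)=\E U_k(t_0)+O(\theta^2)$. At $t_0$ we have $U_2=1-\tau^2$ and
$U_4=-2+8\tau^2-6\tau^4$, where $\E\tau^2=\theta+O(\theta^2)$ and
$\E\tau^4=O(\theta^2)$. By Eq.~\eqref{eq:U}, the mean squares of $U_2-1$ and $U_4+2$
are $O(\theta^2)$. Also $U_5=O(|X_t|)$ by parity. Thus Eq.~\eqref{eq:key} improves to
\[
 g'''=4(1-8\theta)+O(\theta^2),\qquad g''''=\E U_5^2+O(m)=O(\theta),\qquad
 \E U_2^3=\gamma+O(\theta^2).
\]
With this input and $\beta^2=1+2\theta+O(\theta^2)$, the steps of
Sec.~\ref{sec:solution} give
\[
 \Delta\chi_l=2q,\qquad Q=Nq,\qquad m_l=4(K-l+1)\gamma q,\qquad
 T(1-\chi_T)=\tfrac13\gamma q^2,
\]
each up to a factor $1+O(\theta^2)$. With $c=1-2/(3N^2)$, Eq.~\eqref{eq:scale} becomes
$Q=\theta+c\gamma Q^2+O(\theta^4)$, so
\[
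 Q=\theta+c\,\theta^2+c(2c-3)\,\theta^3+O(\theta^4).
\]

The internal energy is $u=-\beta(1-S)/2$, where
$S=Q^2-\sum_lm_l(q_{l-1}^2-q_l^2)$. For $j=K-l+1$, the $l$th term of the sum is
$32j^2\gamma q^3[1+O(\theta^2)]$. Since $\sum_{j=1}^Kj^2=N(N^2-1)/24$, we find
\[
 S=Q^2-\frac43\gamma\big(1-N^{-2}\big)Q^3+O(\theta^5)
 =\theta^2+\frac23\theta^3-\Big(1+\frac4{9N^4}\Big)\theta^4+O(\theta^5).
\]
Then $\Delta u=\beta S/2$ is Eq.~\eqref{eq:du}.

At fixed $t_l$ and $m_l$, Eq.~\eqref{eq:f} gives $\partial P/\partial\beta=-u$. The
minimum of $P$ may be taken over the $\beta$-independent compact set with $t_0\le1$.
It is therefore Lipschitz in $\beta$, and almost everywhere its derivative is $-u$
evaluated at an optimal solution. Also $\Delta f\to0$ as $\theta\to0$, because
$t_0\to0$. Hence $\beta\,\Delta f=\int_1^\beta\Delta u\,d\beta'$, which gives
Eq.~\eqref{eq:df}.

\end{document}
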